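\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=\upshape(\alph*)}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bmin}{\underline{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The Price of Not Knowing Delta: Reward Schemes for\\ Long Progress-Based Tasks with Unknown Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal interventions for time-inconsistent agents in progress-based tasks are computed from the agent's discount parameters and are sensitive to them. We ask how much is lost when the designer does not know these parameters and must announce one reward scheme, with a fixed budget, to an agent who can imitate other agents. For $\beta$--$\delta$ agents with a known power cost and $\beta$ bounded away from zero, we show that the loss tends to exactly a factor of two in budget as the horizon grows. One scheme obtains from every such agent, naive or sophisticated, asymptotically at least the progress that the best tailored non-exploitative scheme obtains with half the budget, and no deterministic scheme guarantees more. A factor tending to three suffices simultaneously for all positive nonincreasing discount functions. For the $\beta$--$\delta$ class above, the limiting loss disappears once the designer learns one bit about $\delta$, and it is exactly $2+\ln H$ if, in addition to $\beta$ and $\delta$ being unknown, the cost is known only up to a factor $H$.
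\end{abstract}

\section{Introduction}

People discount the future, and they do so in different ways. Most forms of discounting make behavior \emph{time-inconsistent}: a person signs up for a year of daily exercise, intends to keep it up, and stops when the effort is due. The operator of such a program can respond with rewards. The operator's budget is limited, however, and the same published rules must serve participants whose time preferences it does not know.

Kleinberg and Oren \cite{KO} made the design of such interventions a computational problem by representing tasks as graphs. Akagi, Marumo and Kurashima \cite{AMK} found that \emph{progress-based tasks}, in which an agent accumulates progress at a convex cost, can be solved in closed form. Akagi and Kurashima \cite{AK} extended this solution to $\beta$--$\delta$ discounting, which gives weight $\beta\delta^k$ to a payoff $k\ge1$ steps ahead. They found that the optimal reward schedule changes sharply with $\delta$. They concluded that a designer must measure both parameters accurately, since a mistuned intervention may fail or may exploit the agent.

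Measurement, though, is itself an incentive problem. An impatient agent needs a large reward for a small goal. A patient agent who knows that a test will determine its goals therefore has a reason to look impatient. Moreover, the effort that a fixed budget can buy varies across agents by an unbounded factor. It is not clear that any single scheme can work well for all of them.

This paper shows that one can, and determines the loss. We allow every deterministic scheme that is announced in advance, including schemes that test the agent and then adapt. We compare the outcome, agent by agent, with the best non-exploitative outcome available to a designer who knows that agent. The results below concern long horizons and power costs. They cover naive, partially naive and sophisticated agents.

\begin{itemize}
\item \emph{A sharp factor of two.} Suppose that the cost is known and $\beta$ is bounded away from zero. One scheme asymptotically obtains from every $\beta$--$\delta$ agent at least what an informed designer obtains with half the budget. No scheme guarantees more than one half, at any horizon (Theorems~\ref{thm:guarantee} and~\ref{thm:impossible}).
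\item \emph{Arbitrary discounting.} With a known cost, a guarantee tending to one third holds uniformly over all positive nonincreasing discount functions. The designer need not know whether discounting is exponential, hyperbolic or of any parametric form. No agent abandons the task or is exploited (Theorems~\ref{thm:stipend} and~\ref{thm:guarantee}).
\item \emph{What is worth measuring.} In the setting of the first item, the whole limiting loss is due to one bit, namely whether $\delta$ is close to $1$. Given that bit, the guarantee tends to $1$ (Theorem~\ref{thm:bit}).
\item \emph{Unknown ability.} If, in the setting of the first item, the cost is known only up to a factor $H$, the best guarantee tends to exactly $1/(2+\ln H)$ (Theorem~\ref{thm:ability}).
\end{itemize}

For quadratic cost, the first guarantee amounts to $1/\sqrt2\approx 71\%$ of the optimal progress. It also holds against the individually optimized schedules of \cite{AK}. For $\delta=1$ and small $\beta$, our uninformed scheme beats their optimal non-exploitative schedule by an arbitrarily large factor (Theorem~\ref{thm:compare}).

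The proofs appear in the appendix.

\section{Related Work}

The $\beta$--$\delta$ model is due to Phelps and Pollak \cite{PP} and Laibson \cite{L}, and partial naivety to O'Donoghue and Rabin \cite{OR}. Our tasks and costs follow \cite{AMK,AK}; a continuous-time version appears in \cite{AKK}. These three papers optimize goals and reward schedules for a known discount function.

Kleinberg and Oren \cite{KO} proposed designing interventions for populations with different biases. The closest algorithmic work is by Albers and Kraft \cite{AlK}. They consider naive agents with $\delta=1$ and unknown $\beta$ on a task graph. They show that, with suitable penalty fees, all types can be motivated by twice the reward needed for the most demanding type. We compare each agent with its own optimum, use no fees, and allow $\delta$ or the entire discount function to be unknown.

In economics, Galperti \cite{Ga} studies Bayesian screening of time inconsistency through commitment devices. Gottlieb and Zhang \cite{GZ} show that the welfare loss from present bias in consumption contracts vanishes over long horizons when firms know the bias, but not when they do not. Contracts that tie payment to work on several days are studied by Aggarwal, Dizon-Ross and Zucker \cite{ADZ} for impatient agents, and by Liu \cite{Liu} for agents with private random costs. Our schemes also tie days together.

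Several of our tools have well-known origins. Amin, Rostamizadeh and Syed \cite{ARS} show that a seller can learn from a strategic buyer who discounts, but suffers linear regret against one who does not. Haghtalab et al.\ \cite{HLNW} use delays to weaken the incentive to manipulate a learner. In those works the unknown quantity is the agent's payoff, and the guarantees deteriorate as the agent becomes patient. Here patience is the unknown quantity, and the guarantees include $\delta=1$. We also use a quadratic scoring rule \cite{Sa}, transfers that neutralize the effect of a report in the spirit of Groves \cite{Gr}, and the envelope argument of mechanism design \cite{My}. The quantity $1+\ln H$ is familiar from pricing with an unknown valuation \cite{EM}.

\section{Model}

\subsection{Progress-based Task}

There are $T$ steps. At step $t$ the agent makes progress $\Delta_t\ge0$, and its final progress is $x_T=\sum_{t=1}^T\Delta_t$. Fix $\alpha>1$ and call $e_t=\Delta_t^\alpha$ the \emph{effort} at step $t$. This effort costs the agent $\kappa e_t$. As in \cite{AK}, we take $\kappa=1$ unless stated otherwise.

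A \emph{reward scheme} with budget $R>0$ is a list of functions $r_t(\Delta_1,\dots,\Delta_t)\ge0$ such that $\sum_{t=1}^T r_t\le R$ along every history. It is deterministic and is announced before step $1$. The reward $r_t$ arrives one step after the effort $e_t$, again as in \cite{AK}. A single goal $\theta$ is the special case $r_T=R\cdot\bm 1[x_T\ge\theta]$.

\subsection{Agents}

A \emph{discount function} is a nonincreasing function $D\colon\mathbb Z_{\ge0}\to(0,1]$ with $D(0)=1$. A $\beta$--$\delta$ agent has $D(k)=\beta\delta^k$ for $k\ge1$, where $0<\beta,\delta\le1$. At step $t$, the agent assigns to a history the value
\begin{equation}\label{eq:V}
V_t=\sum_{i=t}^T\bigl(D(i-t+1)\,r_i-D(i-t)\,\kappa e_i\bigr).
\end{equation}

A \emph{naive} agent finds a continuation that maximizes $V_t$ and carries out its first step. This is the agent of \cite{AK}. A \emph{partially naive} agent believes that its later selves use a discount function $\hat D\ge D$. It forecasts their choices by backward induction and chooses $\Delta_t$ to maximize $V_t$ under that forecast. It is \emph{sophisticated} if $\hat D=D$. For a $\beta$--$\delta$ agent, $\hat D$ has parameters $(\hat\beta,\delta)$ with $\hat\beta\ge\beta$. Ties are broken arbitrarily, and we admit only schemes in which the agent's maximizers exist.

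We consider two classes, each containing agents of all three kinds. The class $\cA$ consists of all agents with $\kappa=1$ and any discount function. For $\bmin\in(0,1]$ and $H\ge1$, the class $\cQ(\bmin,H)$ consists of all $\beta$--$\delta$ agents with $\beta\ge\bmin$, $\delta\in(0,1]$ and $\kappa\in[1,H]$.

\subsection{The Informed Benchmark}

In \cite{AK}, a reward is exploitative if the agent works toward it but never obtains it. General schemes can pay different amounts on different histories, so we use a criterion based on what is actually paid.

\begin{definition}
An outcome $(\Delta_t,r_t)_{t=1}^T$ is \emph{non-exploitative} for an agent if $V_t\ge0$ for every $t$, where $V_t$ is computed from the realized efforts and rewards. We write $\OPT$ for the supremum of $x_T$ over the agent's non-exploitative outcomes with $\Delta_t,r_t\ge0$ and $\sum_t r_t\le R$.
\end{definition}

Thus no designer, however well informed, obtains more than $\OPT$ without exploitation. Define
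\[
A_n=\sum_{k=1}^nD(k),\qquad U=T\Bigl(\frac{R\min\{1,A_T\}}{T}\Bigr)^{1/\alpha},\qquad \eta=\frac{\beta\delta}{1-\delta+\beta\delta},
\]
where $\eta$ is used only for $\beta$--$\delta$ agents.

We also compare with the \emph{reward schedules} of \cite{AK}. A schedule splits $T$ into periods $T_i$ and $R$ into rewards $R_i$. It attaches a goal $\theta_i$ to each period and reveals each period only when it begins.

\begin{theorem}\label{thm:benchmark}
The following bounds hold for every $T$.
\begin{enumerate}
\item For every agent in $\cA$, we have $\OPT\le U$.
\item A naive agent in $\cA$ makes progress at most $U$ under every reward schedule, exploitative or not.
\item For a $\beta$--$\delta$ agent with any $\kappa>0$, every non-exploitative outcome satisfies $\kappa\sum_te_t\le\eta\sum_tr_t$. Hence $\OPT\le T\bigl(\eta R/(\kappa T)\bigr)^{1/\alpha}$.
\end{enumerate}
\end{theorem}

\begin{definition}
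A scheme is \emph{$\gamma$-competitive} for a class $\mathcal C$ if every agent in $\mathcal C$ reaches a non-exploitative outcome with $x_T\ge\gamma^{1/\alpha}\,\OPT$. Let $\gamma_T(\mathcal C)$ be the supremum of such $\gamma$ over all schemes.
\end{definition}

Since $\OPT$ is proportional to $R^{1/\alpha}$, a $\gamma$-competitive scheme does as well for every agent as an informed designer with budget $\gamma R$. Constants hidden in $O(\cdot)$ depend only on $\alpha$ and, where they occur, on $\bmin$ and $H$.

\section{One Scheme for All Discount Functions}\label{sec:stipend}

Our main constructions share a form. They have parameters $m,b>0$ and read the first effort as a \emph{report}
\[
u=\min\bigl\{1,\sqrt{2e_1/(mb)}\bigr\}.
\]
The report fixes a \emph{quota} $q_t$ and a payment $p_t$ for every step, with $q_1=mbu^2/2$. The agent receives $r_t=p_t$ if $e_i\ge q_i$ for all $i\le t$, and $r_t=0$ otherwise. We say that the agent \emph{complies} if $e_t=q_t$ at every step.

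\begin{definition}[Stipend scheme]
Take integers $1\le L\le B\le T$ with $L<T$, and reals $\eps\in(0,1)$ and $m>0$ with $mL\eps^2\ge2$. Put
\[
s=1+2\eps,\qquad b=\frac{R}{T+s(T+B)+mB}.
\]
The quotas are $q_t=0$ for $2\le t\le L$ and $q_t=bu$ for $t>L$. The payments are
\[
p_t=b\Bigl(\underbrace{s}_{\text{stipend}}+\underbrace{u\,\bm 1[t>L]}_{\text{refund}}+\underbrace{mu\,\bm 1[t\le B]}_{\text{premium}}+\underbrace{sB\,\bm 1[t=T]}_{\text{bonus}}\Bigr).
\]
\end{definition}

The payments sum to at most $R$, and nothing in the scheme depends on the agent.

The scheme gives different incentives to the first self and to the later ones. A later self meets its quota in order to keep the stipend and the bonus. These are worth at least $sbA_B$ to it, so a quota of about $bA_B$ is sustainable. The first self receives the same stipend and bonus whatever it reports. From its viewpoint, the quotas and their refunds telescope to $-bu\,(D(L)-D(T))$. Since $D(L)\le A_B/L$, this term is small for \emph{every} discount function. The first self is therefore nearly indifferent to how hard its successors must work, and a modest premium induces it to reveal $\min\{1,A_B\}$.

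\begin{theorem}\label{thm:stipend}
Under the stipend scheme, every agent in $\cA$ makes a report $u$ with
\[
|u-u^*|\le\eps u^*,\qquad\text{where } u^*=\min\{1,A_B\}.
\]
The agent complies, the outcome is non-exploitative, and $x_T\ge(T-L)\bigl((1-\eps)\,b\,u^*\bigr)^{1/\alpha}$.
\end{theorem}

The stipend and the refunds each require a budget of about $bT$. The bonus requires a third such share if $B=T$, and a negligible share if $B=o(T)$. This gives two guarantees.

\begin{theorem}\label{thm:guarantee}
Let $T$ be large enough for the following parameters to be admissible.
\begin{enumerate}
\item Take $B=T$, $L=\lceil2T^{3/4}\rceil$ and $m=\eps=T^{-1/4}$. Every agent in $\cA$ satisfies
\[
(x_T/U)^\alpha\ge\tfrac13-O(T^{-1/4}).
\]
\item Take $B=L=\lceil2T^{2/3}\rceil$, $m=1$ and $\eps=T^{-1/3}$. Every $\beta$--$\delta$ agent with $\kappa=1$ satisfies
\[
(x_T/U)^\alpha\ge\tfrac12-O(T^{-1/3})-\frac1{\beta T^{2/3}}.
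\]
Moreover, $\liminf_{T\to\infty}(x_T/U)^\alpha\ge\frac12$ for every fixed agent in $\cA$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:benchmark}, these guarantees hold against $\OPT$. For naive agents, they also hold against the best goal or schedule of \cite{AK}, even if it uses exploitative rewards.

\section{The Price of Not Knowing Delta}

The stipend gives about half of the budget to a perfectly patient agent, who would have worked without it. The next theorem shows that this expense cannot be avoided. We state it for general $H$ for later use.

\begin{theorem}\label{thm:impossible}
Fix $T\ge1$ and $H\ge1$. Suppose that a scheme yields $x_T\ge\gamma^{1/\alpha}\OPT$ for all naive agents with $\beta=1$, $\delta\in(0,1]$ and $\kappa\in[1,H]$. Then
\[
\gamma\le\frac1{2+\ln H}.
\]
\end{theorem}

For $H=1$, the reason is as follows. A very impatient agent must be paid at least $\gamma R$ for almost no effort. A patient agent can imitate it, and must therefore be left a surplus of $\gamma R$. The patient agent must also be compensated for an effort of $\gamma R$. Both amounts come out of the same budget.

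Theorems~\ref{thm:benchmark}--\ref{thm:impossible} together give our main result.

\begin{corollary}\label{cor:main}
For every $\bmin\in(0,1]$,
\[
\lim_{T\to\infty}\gamma_T\bigl(\cQ(\bmin,1)\bigr)=\tfrac12 .
\]
For arbitrary discount functions, $\frac13-O(T^{-1/4})\le\gamma_T(\cA)\le\frac12$.
\end{corollary}

The agents in Theorem~\ref{thm:impossible} are time-consistent. Thus uncertainty about $\delta$ alone forces the factor of two. Uncertainty about $\beta\ge\bmin$ and about the agent's self-awareness adds nothing in the limit.

\section{The Value of Information}\label{sec:info}

We now vary what the designer knows about a $\beta$--$\delta$ agent. Both results of this section use a second construction, in which the agent must sustain its first effort throughout a trial period.

\begin{definition}[Trial scheme]
Take an integer $B$ with $1/\bmin<B<T$, a real $m>0$, and a nondecreasing, continuously differentiable \emph{wage function} $w\colon[0,1]\to[1,\infty)$. Put $b=R/(2mB+Tw(1))$ and
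\[
(q_t,p_t)=
\begin{cases}
b\cdot\bigl(mu^2/2,\ \ mu+mB\,\bm 1[t=B]\bigr)&\text{if }t\le B,\\
b\cdot\bigl(u,\ \ w(u)+Bw(1)\,\bm 1[t=T]\bigr)&\text{if }t>B.
\end{cases}
\]
\end{definition}

Again the payments sum to at most $R$. We first suppose that the designer knows slightly more than in Corollary~\ref{cor:main}.

\begin{theorem}[One Bit]\label{thm:bit}
Fix $\bmin\in(0,1]$, let $T$ be sufficiently large, and put $B=\lceil T^{1/3}\rceil$. Split $\cQ(\bmin,1)$ into the agents with $\delta\le1-1/B$ and those with $\delta>1-1/B$. Each of the two parts has a $\bigl(1-O(T^{-1/3})\bigr)$-competitive scheme.
\end{theorem}

For the first part, the trial scheme with a constant wage works. These agents care too little about the main period to distort the trial much. The second part needs no report, because all its agents have $\eta$ close to $1$. In particular, if $\beta\ge\bmin$ and $\delta$ is known to lie below some constant less than $1$, prior measurement has no asymptotic value.

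Next we suppose that the designer knows less. The refund in the stipend scheme relies on the agent's true cost, but people also differ in ability.

\begin{theorem}[Unknown Ability]\label{thm:ability}
For fixed $\bmin\in(0,1]$ and $H\ge1$, and all sufficiently large $T$,
\[
\frac1{2+\ln H}-O(T^{-1/2})\le\gamma_T\bigl(\cQ(\bmin,H)\bigr)\le\frac1{2+\ln H}.
\]
The lower bound is achieved by the trial scheme with $B=\lceil\sqrt T\rceil$, $m=H/\bmin$ and
\[
w(u)=1+\int_0^u\min\{H,1/z\}\,dz .
\]
\end{theorem}

The agent has three private parameters $(\beta,\delta,\kappa)$, yet a one-dimensional report is asymptotically optimal. The limiting guarantee is also continuous at $H=1$, so a small error in the estimated cost scale has a small effect.

\section{Comparison to Previous Models}

\paragraph{Task Abandonment}
Under a single goal, a naive agent can be led to give up midway whenever $\beta$ lies below a threshold that depends on $\delta$ \cite{AK}. Under the stipend scheme, no agent in $\cA$ gives up. Each collects every payment of the contract that it selects, so the outcome is also non-exploitative in the sense of \cite{AK}.

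\paragraph{Reward-Scheduling Optimization}
The schedules of \cite{AK} use the true parameters but treat periods separately. Our schemes lack the parameters but make later rewards depend on earlier work. The second advantage can outweigh the first.

\begin{theorem}\label{thm:compare}
Consider a naive agent with $\kappa=\delta=1$ and $\beta\le(2^{1-1/\alpha}-1)^{\alpha-1}$. Let $x_T$ be its progress under the scheme of Theorem~\ref{thm:guarantee}(b). Let $x_T^{\mathrm{sch}}$ be its progress under the best reward schedule in which it reaches every goal. Then
\[
\liminf_{T\to\infty}\ x_T/x_T^{\mathrm{sch}}\ge(2\beta)^{-1/\alpha}.
\]
\end{theorem}

For $\alpha=2$, the uninformed scheme thus wins on long tasks for every $\beta\le\sqrt2-1$, and its advantage is unbounded as $\beta\to0$.

\paragraph{Information Requirements}
Our schemes observe progress at every step, whereas a schedule checks it only at the end of each period. On the other hand, a schedule conceals its later periods, whereas our schemes conceal nothing. Theorem~\ref{thm:impossible} relies on this openness. It does not apply to a designer who can test the agent without the agent knowing how the result will be used.

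\section{Conclusion}

On long progress-based tasks with a known power cost, effective and non-exploitative rewards can be designed without knowing how the agent discounts. For $\beta$--$\delta$ agents with $\beta$ bounded away from zero, the limiting price is exactly a factor of two in budget, and one bit about $\delta$ removes it.

We have not determined the best constant that holds uniformly over all discount functions; asymptotically it lies between $1/3$ and $1/2$. Our error terms also decay slowly, so the best schemes for short horizons remain open. Finally, our schemes end after one missed quota, and agents with randomly varying costs would need a more forgiving rule.

\appendix

\section{Proof of Theorem~\ref{thm:benchmark}}

We repeatedly use Jensen's inequality in the following form. If $n$ steps have total effort $E$ and total progress $X$, then
\begin{equation}\label{eq:jensen}
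X^\alpha\le n^{\alpha-1}E .
\end{equation}

\paragraph{Parts (a) and (c).}
Define $\lambda_1,\lambda_2,\dots$ recursively by
\[
\sum_{t=1}^i\lambda_tD(i-t)=1\qquad(i\ge1).
\]
Then $\lambda_1=1$. Subtracting consecutive equations gives
\[
\lambda_{i+1}=\sum_{t=1}^i\lambda_t\bigl(D(i-t)-D(i+1-t)\bigr).
\]
By induction all $\lambda_i$ are nonnegative, and the defining equation then gives $\lambda_i\le1$. Put
\[
\mu_i=\sum_{t=1}^i\lambda_tD(i+1-t)=1-\lambda_{i+1}.
\]
The two expressions show that $\mu_i\le\min\{1,A_T\}$ for $i\le T$. For a non-exploitative outcome, exchanging the order of summation in \eqref{eq:V} gives
\begin{equation}\label{eq:dual}
0\le\sum_{t=1}^T\lambda_tV_t=\sum_{i=1}^T(\mu_ir_i-\kappa e_i).
\end{equation}
For $\kappa=1$, the total effort is therefore at most $R\min\{1,A_T\}$, and \eqref{eq:jensen} proves (a).

For a $\beta$--$\delta$ agent, we have $\mu_0=0$ and
\[
\mu_i=\delta\mu_{i-1}+\beta\delta\lambda_i=\beta\delta+\delta(1-\beta)\mu_{i-1}.
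\]
The right-hand side is nondecreasing in $\mu_{i-1}$ and equals $\eta$ when $\mu_{i-1}=\eta$. Hence $\mu_i\le\eta$ for all $i$. Now \eqref{eq:dual} and \eqref{eq:jensen} prove (c).

\paragraph{Part (b).}
Let $X_i$ be the progress made in period $i$, and suppose $X_i>0$. Consider a step with positive effort at which $n$ steps of the period remain, counting the current one. The agent's plan must end exactly at the goal, and its discounted cost must be at most $D(n)R_i$. In particular, $X_i\le\theta_i$ and the current effort is at most $D(n)R_i$. Summing over $n$ and using \eqref{eq:jensen} gives $X_i^\alpha\le T_i^{\alpha-1}A_TR_i$.

At the first step with positive effort, the plan covers all of $\theta_i$. Its discounted cost is at least $D(n)\theta_i^\alpha/n^{\alpha-1}$ by \eqref{eq:jensen}. Hence $X_i^\alpha\le\theta_i^\alpha\le T_i^{\alpha-1}R_i$. Combining the two bounds and applying H\"older's inequality,
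\[
\sum_iX_i\le\min\{1,A_T\}^{1/\alpha}\sum_iR_i^{1/\alpha}T_i^{1-1/\alpha}\le U. \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:stipend}}

The following lemma applies to both the stipend scheme and the trial scheme.

\begin{lemma}\label{lem:comply}
Fix a report $u$. Suppose that compliance gives $V_t>0$ for every $t\ge2$, under $D$ and, for a partially naive agent, also under $\hat D$. Then an agent who reports $u$ complies. Moreover, the value that the agent assigns at step $1$ to the effort $e_1=mbu^2/2$ is at least the value $V_1$ of compliance.
\end{lemma}

\begin{proof}
Consider a step $t\ge2$ before which no quota has been missed. Missing the current quota forfeits all remaining rewards and gives $V_t\le0$. Exceeding it adds cost and changes no reward.

A naive agent has a plan of positive value, namely compliance. Its best plan therefore meets the current quota exactly. At step $1$, compliance is among the plans available to it.

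For a partially naive agent, backward induction under $\hat D$ shows that the forecast selves meet their quotas exactly after every history without a miss. Given this forecast, the actual self strictly prefers to meet its quota exactly, and the value forecast at step $1$ is that of compliance.

In both cases, effort above $q_1$ at step $1$ that leaves the report unchanged only adds cost.
\end{proof}

\paragraph{The later selves.}
For every $n\ge1$,
\begin{equation}\label{eq:bonus}
A_n+BD(n)\ge A_B .
\end{equation}
This is clear for $n\ge B$. For $n<B$, it follows from $A_B-A_n\le(B-n)D(n)$.

Let $t\ge2$ and $n=T-t+1$. Dropping the premium, we find that compliance gives
\[
\frac{V_t}b\ge s\bigl(A_n+BD(n)\bigr)+u\sum_{i=\max\{t,L+1\}}^T\bigl(D(i-t+1)-D(i-t)\bigr)\ge sA_B-u,
\]
because the sum telescopes to at least $-1$. If $u\le(1+\eps)u^*$, the right-hand side is at least $\eps u^*>0$. The same bound holds under $\hat D$, whose partial sums dominate those of $D$. Thus Lemma~\ref{lem:comply} applies to every report $u\le(1+\eps)u^*$.

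\paragraph{The first self.}
Put
\[
G(u)=m\bigl(uA_B-u^2/2\bigr),\qquad K=s\bigl(A_T+BD(T)\bigr).
\]
Every history with report $u$ satisfies $V_1/b\le G(u)+K$. Indeed, the first effort and the premiums contribute at most $G(u)$. The stipend and the bonus contribute at most $K$. Each refund that is collected, together with the effort that earns it, contributes at most $u(D(i)-D(i-1))\le0$.

Compliance gives exactly
\begin{equation}\label{eq:V1}
V_1/b=G(u)+K-u\bigl(D(L)-D(T)\bigr).
\end{equation}
By Lemma~\ref{lem:comply}, the agent values the report $u^*$ at no less than $b\,(G(u^*)+K-u^*D(L))$. Every report $u$ that it values at least as highly therefore satisfies
\begin{equation}\label{eq:gap}
G(u^*)-G(u)\le u^*D(L)\le u^*A_B/L,
\end{equation}
where we used $LD(L)\le A_L\le A_B$.

Let $z=1-u/u^*$. We have
\[
G(u^*)-G(u)=m\Bigl((A_B-u^*)(u^*-u)+\tfrac12(u^*-u)^2\Bigr)\ge\tfrac12\,m\,u^*A_B\,z^2 .
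\]
If $A_B\le1$, the last inequality is an equality. If $A_B>1$, then $u^*=1$ and $z\in[0,1]$, and it follows from $z\ge z^2/2$. Combining it with \eqref{eq:gap} gives $z^2\le2/(mL)\le\eps^2$.

Thus only reports with $|u-u^*|\le\eps u^*$ can be optimal. The agent's valuation is continuous on this compact set, so an optimal report exists. By Lemma~\ref{lem:comply}, the agent complies.

\paragraph{The outcome.}
We have shown that $V_t>0$ for $t\ge2$. Since $u\le2A_B$, we have $G(u)\ge0$. Hence \eqref{eq:V1} and \eqref{eq:bonus} give $V_1/b\ge sA_B-u>0$, and the outcome is non-exploitative. Each of the last $T-L$ steps adds progress $(bu)^{1/\alpha}$, where $u\ge(1-\eps)u^*$. \qed

\section{Proof of Theorem~\ref{thm:guarantee}}

Theorem~\ref{thm:stipend} gives
\[
\Bigl(\frac{x_T}U\Bigr)^\alpha\ge\Bigl(1-\frac LT\Bigr)^\alpha\cdot\frac{(1-\eps)T}{T+s(T+B)+mB}\cdot\frac{\min\{1,A_B\}}{\min\{1,A_T\}} .
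\]
Both choices of parameters satisfy $mL\eps^2\ge2$. In (a), the three factors are $1-O(T^{-1/4})$, $(1-\eps)/(3+5\eps)$ and $1$, which proves the claim.

In (b), the product of the first two factors is $\frac12-O(T^{-1/3})$. For a fixed discount function, $\min\{1,A_n\}$ converges to a positive limit, so the third factor tends to $1$.

It remains to bound the third factor for a $\beta$--$\delta$ agent. It equals $1$ if $A_B\ge1$. Otherwise it is at least $A_B/A_T\ge1-\delta^B$, and $B\beta\delta^B\le A_B<1$. In both cases it is at least $1-1/(\beta B)$. \qed

\section{Proof of Theorem~\ref{thm:impossible}}

An agent with $\beta=1$ is time-consistent. By the principle of optimality, its realized history maximizes each $V_t$ given the earlier steps. Since doing nothing gives $V_t\ge0$, the outcome is non-exploitative. Let $E_{\delta,\kappa}$ and $P_{\delta,\kappa}$ be its total effort and total reward.

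The outcome with $r_t=R/T$ and $e_t=\delta R/(\kappa T)$ has $V_t=0$ for all $t$. Hence $\OPT^\alpha\ge T^{\alpha-1}\delta R/\kappa$. The hypothesis and \eqref{eq:jensen} give the first inequality below, and Theorem~\ref{thm:benchmark}(c) with $\eta=\delta$ gives the second:
\begin{equation}\label{eq:EP}
\gamma\delta R\le\kappa E_{\delta,\kappa}\le\delta P_{\delta,\kappa}.
\end{equation}

Let $\Pi(\kappa)=P_{1,\kappa}-\kappa E_{1,\kappa}$. This is the maximum, over all histories, of total reward minus $\kappa$ times total effort. Comparing with the history of the agent with parameters $\delta$ and $\kappa=H$, and using \eqref{eq:EP}, we obtain
\[
\Pi(H)\ge P_{\delta,H}-HE_{\delta,H}\ge(1-\delta)P_{\delta,H}\ge(1-\delta)\gamma R .
\]
Letting $\delta\to0$ gives $\Pi(H)\ge\gamma R$.

For $1\le\kappa'<\kappa\le H$, comparing with the history of the agent with $\delta=1$ and cost scale $\kappa$ gives
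\[
\Pi(\kappa')-\Pi(\kappa)\ge(\kappa-\kappa')E_{1,\kappa}\ge\gamma R\,\frac{\kappa-\kappa'}\kappa .
\]
Summing over a partition of $[1,H]$ and letting its mesh tend to zero yields $\Pi(1)-\Pi(H)\ge\gamma R\ln H$. Therefore
\[
R\ge P_{1,1}=\Pi(1)+E_{1,1}\ge\gamma R\,(2+\ln H). \tag*{$\square$}
\]

\section{Properties of the Trial Scheme}

Throughout this section, the agent belongs to $\cQ(\bmin,H)$ and $B>1/\bmin$, so $B\ge2$. Put $S_n=\sum_{k=0}^{n-1}D(k)$.

\begin{lemma}\label{lem:block}
For every $n\ge1$, we have $0\le\eta S_n-A_n\le D(n)/\beta$. Consequently:
\begin{enumerate}
\item $A_B/S_B\ge\eta\bigl(1-1/(\beta B)\bigr)$.
\item Consider a block of $n$ steps, each with cost $g$ and reward $p\ge0$, with an additional reward $P$ for the last step. If $g\le\eta p$, $P\ge Bp$ and $P>0$, then the block has positive value at its first step.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\delta(1-\beta)/(1-\delta+\beta\delta)$. Since $1-\delta+\beta\delta\ge\beta$, we have $0\le\rho\le1/\beta$. We claim that $\eta S_n-A_n=\rho D(n)$. For $n=1$, this reads $\eta-\beta\delta=\rho\beta\delta$, which holds. From $n$ to $n+1$, the left-hand side changes by $(\eta-\delta)D(n)$ and the right-hand side by $\rho(\delta-1)D(n)$. These are equal, which proves the claim.

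For (a), use $D(B)\le A_B/B$ to obtain $\eta S_B\le A_B(1+1/(\beta B))$. For (b), the value is
\[
pA_n+PD(n)-gS_n\ge D(n)(P-p/\beta)>0. \qedhere
\]
\end{proof}

Call a report $u$ \emph{safe} if $\kappa u\le2\eta$ and $\kappa u\le\eta\,w(u)$. Let $bW_j(u)$ be the value $V_1$ of reporting $u$, meeting the quotas exactly through step $j$, and exerting no effort and receiving no reward afterward. With $\tau_j=\sum_{k=B}^{j-1}D(k)$, differentiation gives
\begin{equation}\label{eq:W}
W_j'(u)=
\begin{cases}
m(A_j-\kappa uS_j)&\text{if }j\le B,\\
m(A_B-\kappa uS_B)+\tau_j\bigl(\delta w'(u)-\kappa\bigr)&\text{if }j>B.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:report}
Let $\bar u\in[0,1]$. Suppose that every $u\le\bar u$ is safe, and that $W_j'(u)<0$ for all $j$ and all $u\in(\bar u,1]$. Then the agent reports some $u\le\bar u$ with $u=1$ or $W_T'(u)\le0$. It complies, and the outcome is non-exploitative.
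\end{lemma}

\begin{proof}
Fix a safe report and consider compliance. For $t<i$, the steps $i,\dots,T$ contribute
\begin{equation}\label{eq:tail}
D(i-t)\Bigl(\frac{V_i+\kappa e_i}\beta-\kappa e_i\Bigr)
\end{equation}
to $V_t$. This is positive whenever $V_i>0$.

Since the report is safe, Lemma~\ref{lem:block}(b) applies to every final segment of steps $B+1,\dots,T$ and to every final segment of steps $1,\dots,B$. The first fact gives $V_t>0$ for $t>B$. The second, together with \eqref{eq:tail} for $i=B+1$, gives $V_t>0$ for $t\le B$. As $\eta$ is nondecreasing in $\beta$, the same holds under $\hat D$. Thus Lemma~\ref{lem:comply} applies, and compliance is non-exploitative. Moreover, \eqref{eq:tail} with $t=1$ shows that $\max_jW_j(u)=W_T(u)$ for safe $u$.

Every history with report $u$, safe or not, has $V_1\le b\max_jW_j(u)$. The agent therefore values each $u\le\bar u$ at exactly $bW_T(u)$. It values each $u>\bar u$ at no more than
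\[
b\max_jW_j(u)<b\max_jW_j(\bar u)=bW_T(\bar u).
\]
Hence it chooses a maximizer of $W_T$ on $[0,\bar u]$. This is also a maximizer on $[0,1]$, and the first-order condition completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:bit}}

Here $\kappa=1$, and $T$ is large enough that $1/\bmin<B<T$.

\paragraph{Case (a): $\delta\le1-1/B$.}
Use the trial scheme with $w\equiv1$ and $m=B$, and set $\bar u=\eta$. Every $u\le\eta$ is safe. For $u>\eta$, all derivatives in \eqref{eq:W} are negative, because $A_j\le\eta S_j$. By Lemma~\ref{lem:report}, the outcome is non-exploitative, and either $u=1$ or
\[
u\ge\frac{A_B}{S_B}\Bigl(1-\frac{\tau_T}{mA_B}\Bigr).
\]
Since $\delta^B\le(1-1/B)^B<1/2$, we have $\tau_T/A_B\le\delta^{B-1}/(1-\delta^B)<2$. Lemma~\ref{lem:block}(a) now gives $u\ge\eta\,(1-O(T^{-1/3}))$ in both cases.

Finally, $b=R/(T+2B^2)$ and $x_T\ge(T-B)(bu)^{1/\alpha}$. By Theorem~\ref{thm:benchmark}(c),
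\[
\Bigl(\frac{x_T}{\OPT}\Bigr)^\alpha\ge\Bigl(1-\frac BT\Bigr)^\alpha\frac T{T+2B^2}\cdot\frac u\eta\ge1-O(T^{-1/3}).
\]

\paragraph{Case (b): $\delta>1-1/B$.}
Put $u_0=1-1/(\bmin B)$. Since $1-\eta\le(1-\delta)/\beta$, we have $u_0\le\eta$. Use a scheme without a report. With $b=R/(T+B)$, every step has quota $bu_0$ and payment $b$, and the last step pays an additional $bB$. A missed quota ends all payments.

By Lemma~\ref{lem:block}(b), compliance gives $V_t>0$ for every $t\ge1$, under both $D$ and $\hat D$. The argument of Lemma~\ref{lem:comply}, now applied to step $1$ as well, shows that the agent complies. Since $\eta\le1$, Theorem~\ref{thm:benchmark}(c) gives
\[
(x_T/\OPT)^\alpha\ge u_0\,T/(T+B)=1-O(T^{-1/3}). \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:ability}}

The upper bound is Theorem~\ref{thm:impossible}. For the lower bound, note that $w(1)=2+\ln H$ and
\begin{equation}\label{eq:wage}
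w'(u)\ge\kappa\quad\text{and}\quad w(u)\ge1+\kappa u\qquad\text{for }0\le u\le1/\kappa .
\end{equation}
Let $A=\sum_{k\ge1}D(k)=\eta/(1-\eta)\in(0,\infty]$. Then $\eta\le\min\{1,A\}\le2\eta$. We verify the hypotheses of Lemma~\ref{lem:report} for $\bar u=\min\{1,A\}/\kappa$.

Let $u\le\bar u$. Then $\kappa u\le2\eta$. Also, $\kappa u\le A$ and \eqref{eq:wage} imply $\kappa u\le\eta(1+\kappa u)\le\eta\,w(u)$. Hence $u$ is safe.

Let $u>\bar u$, so that $\kappa u>\eta$. Since $A_n\le\eta S_n$ and $S_n\ge1$ for all $n\ge1$, the term containing $m$ in \eqref{eq:W} is at most $m(\eta-\kappa u)<0$. It remains to handle the term containing $\tau_j$.
\begin{itemize}
\item If $\kappa u>1$, then $w'(u)\le1/u<\kappa$, so this term is negative as well.
\item Otherwise $A<\kappa u\le1$. Using $A-\eta=\eta A$ and $\eta\ge\beta\delta$, we get
\[
m(\eta-\kappa u)<-m\eta A\le-m\beta\delta A\le-H\delta A .
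\]
The term containing $\tau_j$ is at most $H\tau_j\le H\delta^{B-1}A\le H\delta A$.
\end{itemize}
In both cases $W_j'(u)<0$.

By Lemma~\ref{lem:report}, the agent reports some $u\le1/\kappa$ and complies, and the outcome is non-exploitative. If $u=1$, then $\kappa u\ge\eta$. Otherwise \eqref{eq:W} and \eqref{eq:wage} give
\[
0\ge W_T'(u)\ge m(A_B-\kappa uS_B)-\kappa(1-\delta)\tau_T .
\]
Since $(1-\delta)\tau_T\le D(B)\le A_B/B$ and $\kappa\le m$, Lemma~\ref{lem:block}(a) yields
\[
\kappa u\ge\frac{A_B}{S_B}\Bigl(1-\frac1B\Bigr)\ge\eta\Bigl(1-\frac1{\bmin B}\Bigr)\Bigl(1-\frac1B\Bigr).
\]
Finally, $x_T\ge(T-B)(bu)^{1/\alpha}$, so Theorem~\ref{thm:benchmark}(c) gives
\[
\Bigl(\frac{x_T}{\OPT}\Bigr)^\alpha\ge\Bigl(1-\frac BT\Bigr)^\alpha\frac T{2mB+T(2+\ln H)}\cdot\frac{\kappa u}\eta\ge\frac1{2+\ln H}-O(T^{-1/2}). \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:compare}}

Put $\bar\beta=\beta^{1/(\alpha-1)}$. We use Theorem~1 of \cite{AK} with $\delta=1$, applied at the last step of a period. It implies that a naive agent reaches the goal $\theta_i$ in a period of length $T_i$ with reward $R_i$ only if
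\[
\theta_i\le(\beta R_i)^{1/\alpha}\prod_{j=1}^{T_i-1}\Bigl(1+\frac{\bar\beta}j\Bigr).
\]
The function $z\mapsto(1+z)^{1-1/\alpha}$ is concave, so it lies above its chord on $[0,1]$. Together with the assumption on $\beta$, this gives
\[
1+\frac{\bar\beta}j\le1+\frac{2^{1-1/\alpha}-1}j\le\Bigl(1+\frac1j\Bigr)^{1-1/\alpha}.
\]
The resulting product telescopes, so $\theta_i\le(\beta R_i)^{1/\alpha}T_i^{1-1/\alpha}$. H\"older's inequality then gives $x_T^{\mathrm{sch}}\le(\beta R)^{1/\alpha}T^{1-1/\alpha}$. For $T\ge1/\beta$, the right-hand side equals $\beta^{1/\alpha}U$. Theorem~\ref{thm:guarantee}(b) completes the proof. \qed

\end{document}
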